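# Periodic Job Assignment for Energy-Efficient Server Farms with Multiple Power Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the ratio of throughput to power consumption in a large multi-class server farm. Job sizes are exponential, and a job may be blocked only when every compatible server is full. Asymptotic optimality was known for this model under a unimodality condition on the power modes, together with either heavy traffic or a single job class. We remove these conditions. Suppose that an extra job never raises a server's power without raising its service rate. Then, at every load, the optimal efficiency converges at a polynomial rate as the farm grows. A randomized periodic policy computed at scale $m$ is within $O(m^{-1/(3I+6)})$ of optimal at every larger scale, where $I$ is the number of clusters. Without that assumption on the power, asymptotic optimality holds for all but countably many multiples of any vector of arrival rates. We also show that, with two clusters and two classes, policies that have a global attractor can lose an arbitrarily large factor.

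**Index Terms:** Job assignment; energy efficiency; periodic control; asymptotic optimality.

## I. Introduction

The energy cost of a job in a server farm depends on the server that receives it and on that server's power mode. Optimal assignment is a Markov decision process (MDP) whose size grows with the farm. One therefore seeks policies whose design cost does not grow with the farm and whose performance approaches the optimum.

Fu, Wang, Wang and Zukerman [1] studied heterogeneous clusters with several power modes and several job classes. For fairness, they forbid blocking a job while a compatible server has room. Their main result [1, Corollary 3] states that an index policy, MPMP, is asymptotically optimal for exponential job sizes under two hypotheses:

1. every server is *energy-efficiently unimodal*;
2. there is one job class, or a heavy-traffic condition holds.

Their proof shows that the farm concentrates at a point, a *global attractor*, which solves a static relaxation.

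Without the second hypothesis, the fairness rule changes the problem. The controller can shed work only by filling a cluster, and it may pay to fill one, shed work, and let it drain again. We show that such oscillation can be essential, and we construct a policy that captures it.

Our contributions are as follows. All assume exponential job sizes and fixed numbers of clusters and classes.

- We propose *Scaled Periodic Replay* (SPR). It rearranges one sample path of an optimally controlled farm of scale $m$ and replays it in a farm of any scale $h\ge m$. If power never rises without a rise in service rate, its optimality gap is $O(m^{-1/(3I+6)})$, uniformly in $h$ (Proposition 1). This covers any number of classes, any compatibility structure and every load, including critical loads. Unimodality is not needed.
- For the remaining power profiles of [1], we prove asymptotic optimality outside a countable set of load multipliers. For almost every multiplier, the gap is polynomial with half the exponent (Proposition 2).
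- We give unimodal two-class farms in which all policies with a global attractor lose an arbitrarily large factor (Proposition 3). Hypothesis 2 therefore cannot be removed by a better choice of attractor.
- For one class, under the power assumption of Proposition 1, a static policy has gap $O(h^{-1/2})$ without unimodality (Proposition 4).

Unlike MPMP, SPR uses randomization and memory. Its preprocessing is polynomial in $m$ and independent of $h$, but the degree of the polynomial grows with the number of clusters and their capacities.

Section II discusses related work, and Sections III and IV define the problem. Section V develops the tools, Section VI defines SPR, and Section VII gives the performance guarantees. Section VIII concludes. Proofs are in the appendices.

## II. Other Related Work

Farms with two power modes were treated in [2], [3]. Like [1], these papers build on Whittle's relaxation [4] and the attractor argument of Weber and Weiss [5]. Goldsztajn, Borst and van Leeuwaarden [6] obtained asymptotically optimal load balancing for one class and concave occupancy utilities.

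For restless bandits, Hong, Xie, Chen and Wang [7] removed the attractor assumption and obtained an $O(N^{-1/2})$ gap for $N$ unichain arms in continuous time. Weakly coupled MDPs were treated in [8]. An $O(1/N)$ gap was recently proved in [9] under non-degeneracy and local stability. These results attain the value of a static linear program with linear budget constraints. The fairness rule is not such a constraint. Fu, Moran and Niño-Mora [10] proved exponential convergence in probability for linearly coupled systems over a finite horizon.

Time-dependent controls appear in mean-field MDPs [11], [12]. That theory assumes continuous dynamics and a finite or discounted horizon. Our dynamics are discontinuous when a cluster is full, and our objective is a long-run average.

We borrow two ideas. Letting the real system follow a simulated one is due to Hong, Xie and Wang [13] and to [7]. Treating the vacancies of nearly full resources as a fast process is due to Hunt and Kurtz [14]. The new ingredient is a multiscale rearrangement of a sample path, which transfers a policy both up and down in scale.

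## III. Model

Write $[I]=\{1,\dots,I\}$, and let $|\cdot|$ denote the $\ell_1$ norm of a vector. At scale $h\in\mathbb N_+$, cluster $i\in[I]$ has $hM_i$ servers, each holding at most $C_i$ jobs. A server with $n$ jobs completes jobs at rate $\mu_i(n)$ and draws power $\varepsilon_i(n)$. As in [1],
$$0=\mu_i(0)<\mu_i(1)\le\dots\le\mu_i(C_i),\qquad 0\le\varepsilon_i(0)<\varepsilon_i(1)\le\dots\le\varepsilon_i(C_i).$$
Jobs of class $\ell\in[L]$ arrive as a Poisson process of rate $h\lambda_\ell>0$ and may use a nonempty set $\mathcal I_\ell$ of clusters. Job sizes are exponential with unit mean. Server $j$ lies in cluster $i_j$ and holds $N_j$ jobs.

Define the largest *marginal energy*
$$\gamma=\max_{i,\;0\le n<C_i}\frac{\varepsilon_i(n+1)-\varepsilon_i(n)}{\mu_i(n+1)-\mu_i(n)},$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. Thus $\gamma<\infty$ unless some extra job raises power without raising the service rate. In particular, $\gamma<\infty$ for strictly increasing service rates and for two-mode servers.

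## IV. Optimization Problem

A policy is *admissible* if it is non-anticipating, assigns jobs irrevocably to compatible servers with room, and blocks a job only when there is no such server. Let $\mathfrak L^\phi$ and $\mathfrak E^\phi$ be the long-run average throughput and power under $\phi$. Put $e^\phi=\mathfrak L^\phi/\mathfrak E^\phi$, and let $e_h^*$ be its maximum over stationary deterministic admissible policies, as in [1].

The empty state is always reachable, so the MDP is finite and unichain. For every $e$, a stationary deterministic policy then maximizes $\mathfrak L^\phi-e\mathfrak E^\phi$ among all admissible policies [15, Chs. 8, 11]. Hence randomization and memory do not raise $e_h^*$.

The constants $K$ and $m_0$ may change from line to line. Unless stated otherwise, they depend only on $I,L,M_i,C_i$, on upper bounds for $\lambda,\mu,\varepsilon$, and on positive lower bounds for $\lambda_\ell,\mu_i(1),\varepsilon_i(1)$.

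Let $c_i=M_i\mu_i(C_i)$. If class 1 is blocked a fraction $x$ of the time, then $\mathfrak L^\phi\ge h\max\{\lambda_1(1-x),c_ix\}$ for $i\in\mathcal I_1$. Since also $\mu_i(n)\le K\varepsilon_i(n)$,
$$\mathfrak E^\phi\ge h/K,\qquad e^\phi\le K.\tag{1}$$

We uniformize at rate $h\Lambda$, where $\Lambda=\sum_\ell\lambda_\ell+\sum_ic_i$. Each *step* is a class-$\ell$ arrival with probability $\lambda_\ell/\Lambda$, or a *token* of cluster $i$ with probability $c_i/\Lambda$. A token selects a uniform server $j$ of the cluster and a uniform $U\in[0,1]$. It removes a job if $U\le\mu_i(N_j)/\mu_i(C_i)$, and is *null* otherwise.

The controller can realize these steps by drawing $U$ from its conditional law at each departure and simulating the null tokens. For policies driven by steps, time averages equal step averages.

## V. Shadow Farms and Boundary Rules

### A. Following a Shadow Farm

A *shadow farm* is a finite-memory simulation with the same servers and the same steps as the real farm. It treats each arrival admissibly with respect to its own state $\tilde N$. It may also make *edits*, each of which adds or removes one job.

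The *follower* sends each job to the server chosen by the shadow if that server has room. Otherwise, or if the shadow blocks the job, it uses any compatible server with room, and blocks if there is none. The follower is admissible.

**Lemma 1.** *Suppose $\gamma<\infty$ and the shadow makes $\beta$ edits per step on average. Then the long-run throughputs of shadow and follower differ by at most $h\Lambda\beta$, and their powers by at most $\gamma h\Lambda\beta$.*

The proof is in Appendix A.

### B. Boundary Rules

The next definition describes the flows that can be sustained while the clusters in a set $S$ are nearly full.

**Definition 1.** For $S\subseteq[I]$ and $b\in\mathbb N_+$, an *$(S,b)$-rule* runs for $b$ steps and keeps counters $w_i$, $i\in S$, that start at zero. Every token of cluster $i\in S$ raises $w_i$ by one. A class-$\ell$ arrival must be sent to some $i\in\mathcal I_\ell$ with $i\notin S$ or $w_i>0$. In the latter case $w_i$ drops by one. The arrival is blocked if no such $i$ exists. Decisions may be randomized and depend on the step number, the counters and the class.

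Let $A_i$ count the jobs that the rule sends to cluster $i$, and let $\mathcal P(S,b)$ be the set of attainable vectors $\mathbb EA$. This set is a polytope: it is a projection of the occupation measures of a finite-horizon MDP with $O(b^{I+1})$ step-state pairs.

Fix a *reference scale* $m$ and put
$$\alpha=\frac1{3I+6},\quad q=\lfloor m^\alpha\rfloor,\quad \tau_k=q^{3k+5}\ \ (-1\le k\le I),\quad T=\tau_I\lceil qm/\tau_I\rceil .$$
Then $\tau_I\le m/q$ and $qm\le T\le2qm$.

Run the farm of scale $m$ for $T$ steps under an optimal policy, starting in stationarity. Let $V_i(t)$ be the number of vacant slots in cluster $i$, and let $X_{i,n}(t)$ be its number of servers with at least $n$ jobs. Step $t$ lowers $X_{i,n}$ with conditional probability
$$\pi_{i,n}(t)=\frac{\mu_i(n)\,[X_{i,n}(t)-X_{i,n+1}(t)]}{m\Lambda}.$$

For an interval $B=[s,t)$ of $|B|$ steps, let $a_i(B)$, $g_i(B)$ and $\nu_i(B)$ count the admissions, tokens and null tokens of cluster $i$. Let $d_{i,n}(B)$ count its departures from servers holding $n$ jobs.

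**Lemma 2.** *For $m\ge m_0$, with probability at least $1/(Kq)$ the path is* typical*, meaning that the following hold.*

- **(T1)** *The average of $\sum_j[\mu_{i_j}(N_j)-e_m^*\varepsilon_{i_j}(N_j)]$ over the $T$ steps is at least $-m/q$.*
- **(T2)** *For all $B,i,n$, both $|d_{i,n}(B)-\sum_{u\in B}\pi_{i,n}(u)|$ and $\big|g_i(B)-|B|c_i/\Lambda\big|$ are at most $K\sqrt{|B|\log m}$.*
- **(T3)** *Whenever $V_i>0$ throughout $B=[s,t)$ for all $i\notin S$,*
$$\operatorname{dist}_1\big(a(B),\mathcal P(S,|B|)\big)\le K\Big(\sqrt{|B|\log m}+\sum_{i\in S}[V_i(s)+\nu_i(B)]\Big).$$

The proof is in Appendix B.

### C. Rearranging a Typical Path

A typical path may approach and leave saturation on many time scales. We cut it into *cells*. A cell $J$ of rank $k$ has length $\tau_k$ and carries a set $S_J$ of $k$ clusters. All clusters outside $S_J$ have vacancies throughout $J$.

First cut $[0,T)$ into cells of rank $I$, with $S_J=[I]$. Process each cell $J$ of rank $k$ as follows.

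1. Cut $J$ into $q^2$ *windows*, each made of $q$ *pieces* of length $\tau_{k-1}$. A piece starting at $s$ is *low* if $V_i(s)\le\tau_{k-1}$ for all $i\in S_J$.
2. In each window that has a low piece, the interval from its first through its last low piece is a *block*. The blocks of $J$, if there are any, form the *phase* of $J$.
3. Every piece outside the blocks starts with $V_i>\tau_{k-1}$ for some $i\in S_J$, so cluster $i$ has vacancies throughout it. The piece becomes a *child* of $J$, of rank $k-1$ and with set $S_J\setminus\{i\}$.

At rank zero every piece is low, so the recursion ends. Order the children and the phase of $J$ by their first steps, and expand each child recursively. This gives a list of phases $p=1,\dots,P$ whose blocks partition $[0,T)$.

For the phase $p$ of a cell $J$ of rank $k$, put $S_p=S_J$ and $\sigma_p=\tau_{k-1}$. The phase has $r_p\le q^2$ blocks, with lengths in $[\sigma_p,q\sigma_p]$ and total length $T_p\le q^3\sigma_p$. Cells of equal rank are disjoint, so
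$$\sum_pq^2\sigma_p\le(I+1)T/q.\tag{2}$$
Let $a_p,d_p\in\mathbb N_0^I$ count the admissions and departures in these blocks, and put $\Delta_p=d_p-a_p$. Let $s_p$ be the start of the rank-$I$ cell that contains them.

**Lemma 3.** *For a typical path, there are vectors $v_p\in\mathbb N_0^I$ with the following properties.*

- **(a)** *$v_{p,i}=0$ for $i\in S_p$, and $v_{p,i}+\Delta_{p,i}\ge0$ for $i\notin S_p$. For all $i$, $|v_{p,i}-V_i(s_p)|\le2m/q$.*
- **(b)** *$\sum_{p<P}|v_{p+1}-v_p-\Delta_p|\le KT/q$.*
- **(c)** *Each block $B$ of phase $p$ has an $(S_p,|B|)$-rule $R_B$ whose final counters $w$ satisfy $|\mathbb EA-a(B)|+\mathbb E|w|\le K\sigma_p$.*
- **(d)** *$|d_{p,i}-T_p\sum_n\pi_{i,n}(s_p)|\le Kq^2\sigma_p$ for all $i$, and $|\Delta_{p,i}|\le2q^2\sigma_p$ for $i\in S_p$.*

The proof is in Appendix C.

## VI. Scaled Periodic Replay (SPR)

### A. The Table

The *table* consists of one typical path, its phases, the vectors $v_p$ and the rules $R_B$. It does not depend on $h$.

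After identical servers are aggregated, the MDP at scale $m$ has $O(m^{\sum_iC_i})$ states and is solved by a linear-fractional program. Lemma 2 yields a typical path after $O(q)$ trials in expectation. Testing (T3) and finding each $R_B$ are linear programs. For a fixed farm with rational data, the table is thus computed in expected time polynomial in $m$.

### B. The Policy

Let $h\ge m/2$, $\rho=h/m$ and $\rho'=\rho/(1+2/q)$. We define a shadow farm with a period of $\tilde T=\lfloor\rho T\rfloor$ steps. Tildes denote shadow quantities.

With $t_p=\sum_{p'<p}T_{p'}$, phase $p$ occupies the steps from $\lfloor\rho t_p\rfloor$ up to $\lfloor\rho t_{p+1}\rfloor$. Its length $\tilde T_p$ is within one of $\rho T_p$. At step $u$ of the period, define the tracking error
$$Y_{i,n}(u)=\tilde X_{i,n}(u)-\rho X_{i,n}(\lfloor u/\rho\rfloor).$$

**Algorithm 1 (shadow farm).**

1. At the start of a period, edit the shadow to a fixed state with $\tilde X_{i,n}=\lfloor\rho X_{i,n}(0)\rfloor$.
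2. At the start of phase $p$, add or remove jobs in each cluster $i$ until $\tilde V_i=\lfloor\rho'v_{p,i}\rfloor$.
3. Run *rounds* until the phase ends, interrupting the last round if necessary. In each round, fill the clusters in $S_p$ by edits, draw a uniform block $B$ of the phase, and apply $R_B$ for $|B|$ steps.
4. After a null token of a cluster in $S_p$, remove a job from that cluster. If $R_B$ sends a job to a full cluster outside $S_p$, first remove a job from that cluster.
5. Every job added to cluster $i$ in items 2 and 3, by an edit or an arrival, goes to a server holding $n-1$ jobs. Here $n\le C_i$ minimizes the current $Y_{i,n}$ among the values for which such a server exists. Removed jobs are chosen by any fixed rule.

Item 2 is feasible because Lemma 3(a) gives $v_{p,i}\le(1+2/q)mM_iC_i$. Item 4 keeps $\tilde V_i=w_i$ for $i\in S_p$, and there is always a job to remove because $w_i\le q\sigma_p<h$. The shadow therefore blocks only when all its compatible clusters are full.

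**Definition 2.** $\mathrm{SPR}_m$ is the follower of this shadow farm.

With servers stored in lists by occupancy, the expected amortized work per step is bounded independently of $h$.

## VII. Asymptotic Optimality

The shadow tracks the reference path and needs few edits. In both lemmas, $m\ge m_0$ and $h\ge m/2$.

**Lemma 4.** *Over one period, $\mathbb E\max_{u,i,n}|Y_{i,n}(u)|\le Kh/q$.*

**Lemma 5.** *The expected number of edits in a period is at most $K\tilde T/q$.*

They are proved in Appendices D and E, and they give our main result.

**Proposition 1.** *Suppose job sizes are exponential and $\gamma<\infty$, and let $\alpha=1/(3I+6)$. For any classes, compatibility sets and arrival rates, the limit $e_\infty=\lim_he_h^*$ exists. For all $h\ge m\ge m_0$,*
$$|e_h^*-e_\infty|\le K(1+\gamma)h^{-\alpha},\qquad 0\le e_h^*-e^{\mathrm{SPR}_m}\le K(1+\gamma)m^{-\alpha}.$$

The proof is in Appendix F. Any choice $m=m(h)\le h$ with $m(h)\to\infty$ is therefore asymptotically optimal. One table also serves all sufficiently large farms to a prescribed accuracy. The constants stay bounded as the load crosses a critical value.

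A perturbation argument handles $\gamma=\infty$.

**Proposition 2.** *Suppose job sizes are exponential, let $\gamma$ be arbitrary, and replace the arrival rates by $s\lambda_\ell$. For all but countably many $s>0$, the limit $\lim_he_h^*$ exists and there are admissible policies $\phi_m$, each using one table built at scale $m$, such that*
$$\sup_{h\ge m}\,(e_h^*-e^{\phi_m})\to0\qquad(m\to\infty).$$
*For Lebesgue-almost every $s$, this supremum is $O(m^{-\alpha/2})$, with a constant that may depend on $s$.*

The proof is in Appendix G.

We next show that a time-varying occupancy can be unavoidable. Let $Z^h(t)$ list the fractions of servers in each cluster and occupancy. A sequence of admissible policies has a *global attractor* if there is a point $z$ such that, for every $\eta>0$,
$$\lim_{h\to\infty}\limsup_{t\to\infty}\frac1t\int_0^t\mathbb P\{|Z^h(u)-z|>\eta\}\,du=0.$$
This is implied by the property stated for MPMP in [1, Proposition 8].

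**Proposition 3.** *For each $\delta\in(0,1/200]$, there is an energy-efficiently unimodal farm with $I=L=C_1=C_2=2$ and strictly increasing service rates such that $e_\infty\ge1/50$, while every sequence of admissible policies $\phi_h$ with a global attractor satisfies $\limsup_he^{\phi_h}\le3\delta$.*

The proof is in Appendix H. With one class, no table is needed.

**Proposition 4.** *Suppose job sizes are exponential, $L=1$ and $\gamma<\infty$. At every load, a policy based on fixed target occupancies has gap $O(h^{-1/2})$, and $|e_h^*-e_\infty|=O(h^{-1/2})$. The latter order cannot be improved in general.*

The proof is in Appendix I.

**Remark.** The exponential bound of [1, Proposition 8] concerns the probability of a fixed deviation from the attractor. It is not a rate for the efficiency. The example in Appendix I satisfies all hypotheses of [1] and has $|e_h^*-e_\infty|$ of exact order $h^{-1/2}$.

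## VIII. Conclusions

For exponential job sizes and finite marginal energy, we have obtained scalable, asymptotically optimal job assignment for every class structure and every load, with a polynomial error bound. With two classes, policies that concentrate at a point can be arbitrarily far from optimal.

We do not claim that the exponent $\alpha$ is sharp. We have not treated non-exponential job sizes, or the countably many exceptional loads in Proposition 2 when $\gamma=\infty$.

## Appendix A: Proof of Lemma 1

Let $D=\sum_j|N_j-\tilde N_j|$. An edit raises $D$ by at most one. An arrival does not raise $D$, as the three possible cases show.

- If both farms use the same server, $D$ is unchanged.
- If the shadow uses a server that is full in the real farm, that server's term drops by one. The follower's choice adds at most one.
- If the shadow blocks, all compatible shadow servers are full, so a real admission lowers $D$.

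A token uses the same $U$ in both farms. Since $\mu_i$ is nondecreasing, it can remove a job from just one farm only if that farm has more jobs at the selected server. Tokens thus lower $D$ by
$$\frac1{h\Lambda}\sum_j|\mu_{i_j}(N_j)-\mu_{i_j}(\tilde N_j)|$$
per step in conditional expectation. As $D$ is bounded, the long-run average of this sum over $j$ is at most $h\Lambda\beta$. Finally, $|\varepsilon_i(n)-\varepsilon_i(n')|\le\gamma|\mu_i(n)-\mu_i(n')|$. ∎

## Appendix B: Proof of Lemma 2

The average in (T1) has mean zero and is at most $Km$. It is therefore at least $-m/q$ with probability at least $1/(Kq+1)$. By Azuma's inequality and a union bound, (T2) fails with probability at most $1/m$.

For (T3), fix $S$ and $\theta\in[-1,1]^I$. Let $F_b(w)$ be the maximum of $\mathbb E\,\theta\cdot A$ over rules of length $b$ whose counters start at $w$. By dynamic programming, history-dependent rules do no better. We claim that
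$$|F_b(w)-F_b(w')|\le3|w-w'|.\tag{3}$$

It suffices to take $|w-w'|=1$. Let one rule copy the other whenever it is allowed to. By the case analysis of Appendix A, their counters always differ by at most one unit. Their vectors $A$ therefore differ by at most two on $S$. A differing decision that involves a cluster outside $S$ makes the counters equal, so it happens at most once. This proves (3).

Let $F_b(w,\omega)$ be the optimal value given that the first step has type $\omega$. Its mean over $\omega$ is $F_b(w)$, and (3) gives $|F_b(w,\omega)-F_b(w)|\le K$. For fixed $B=[s,t)$, write $V_S=(V_i)_{i\in S}$. The variables
$$\xi_u=F_{t-u}(V_S(u),\omega_u)-F_{t-u}(V_S(u)),\qquad u\in B,$$
are bounded martingale differences.

Suppose $V_i>0$ throughout $B$ for $i\notin S$. Then every decision of the farm in $B$ is allowed for a rule with counters $V_S$. Moreover, $V_S$ evolves like those counters except at null tokens. Summing the Bellman inequalities and applying (3) gives
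$$\theta\cdot a(B)\le F_{|B|}(0)+3\sum_{i\in S}[V_i(s)+\nu_i(B)]+\sum_{u\in B}\xi_u.$$

Apply Azuma's inequality to every $B$, every $S$, and every $\theta$ in a grid of mesh $1/T$. There are polynomially many cases. With probability at least $1-1/m$, all the martingale sums are at most $K\sqrt{|B|\log m}$. Rounding $\theta$ to the grid changes $\theta\cdot a(B)-F_{|B|}(0)$ by at most two.

Since $F_b(0)$ is the support function of $\mathcal P(S,b)$, duality gives
$$\operatorname{dist}_1(a,\mathcal P(S,b))=\max_{\theta\in[-1,1]^I}\,[\theta\cdot a-F_b(0)].$$
This proves (T3). For $m\ge m_0$, we have $1/(Kq+1)-2/m\ge1/(2Kq)$. ∎

## Appendix C: Proof of Lemma 3

Call the children and the phase of a cell its *items*. For a cell or item $Q$, let $\Delta(Q)$ be the sum of the increments of $V$ over its steps.

For a cell $J$ of rank $I$, let $v(J)$ be the value of $V$ at its start. Given $v(J)$, define $v(Q)$ for each item $Q$ of $J$ as follows.

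- For $i\in S_J$, let $v_i(Q)$ be the value of $V_i$ at the start of $Q$ if $Q$ is a child, and zero if $Q$ is the phase.
- For $i\notin S_J$, let $v_i(Q)=v_i(J)+\sum_{Q'\text{ before }Q}\Delta_i(Q')$.

Let $v_p$ be the vector assigned to phase $p$. A block of that phase begins and ends with a low piece, so
$$V_i\le2\sigma_p\text{ at its endpoints},\qquad V_i\le2q\sigma_p\text{ inside it}\qquad(i\in S_p).\tag{4}$$

**(a)** For $i\notin S_p$, let $J^*$ be the largest cell containing the phase with $i\notin S_{J^*}$. At the start of $J^*$, we have $v_i(J^*)=V_i>|J^*|$. Both $v_{p,i}$ and $v_{p,i}+\Delta_{p,i}$ are obtained from this value by adding the increments of distinct steps of $J^*$. They are therefore positive and within $\tau_I$ of $V_i(s_p)$. For $i\in S_p$, the first block starts with $V_i\le\sigma_p$, so $V_i(s_p)\le2\tau_I$.

**(b)** The *mismatch* of a cell $J$ is the sum of $|v(Q')-v(Q)-\Delta(Q)|$ over consecutive items $Q,Q'$, plus two end terms. One compares $v(J)$ with the start of the first item. The other compares $v(J)+\Delta(J)$ with the end of the last item.

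Coordinates outside $S_J$ contribute zero. On $S_J$, the children and blocks in their original order, with the true values of $V$, have no mismatch. If $J$ has rank $k$, then by (4) deleting its at most $q^2$ blocks and inserting its phase costs at most $Kq^2\tau_{k-1}$.

By the triangle inequality, expanding a cell into its items increases the total by at most the mismatch of that cell. Consecutive cells of rank $I$ match exactly. Now (2) gives (b).

**(c)** We have $\sigma_p\ge q^2$ and $\log m\le Kq$, so $\sqrt{|B|\log m}\le K\sigma_p$. A step is a null token of cluster $i$ with conditional probability at most $KV_i/m$. For $i\in S_p$, (T2) and (4) therefore give
$$\nu_i(B)\le K(q^2\sigma_p^2/m+\sigma_p)\le K\sigma_p.$$
By (T3), some rule satisfies $|\mathbb EA-a(B)|\le K\sigma_p$.

Its final counters satisfy $\mathbb Ew_i=|B|c_i/\Lambda-\mathbb EA_i$. On the reference path, $a_i(B)=g_i(B)-\nu_i(B)-\Delta_i(B)$, which is within $K\sigma_p$ of $|B|c_i/\Lambda$. Hence $\mathbb Ew_i\le K\sigma_p$.

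**(d)** Within a cell of rank $I$, each $\pi_{i,n}$ varies by at most $K\tau_I/m\le K/q$. Summing (T2) over the blocks gives an error of at most $K(T_p/q+r_p\sigma_p)\le Kq^2\sigma_p$. The bound on $\Delta_{p,i}$ follows from (4). ∎

## Appendix D: Proof of Lemma 4

Fix a cluster and omit its index. States at step $u$ are taken after the edits scheduled for the start of that step.

**The total error.** We have $\sum_nY_n(u)=\rho V(\lfloor u/\rho\rfloor)-\tilde V(u)$. During phase $p$, $|\lfloor u/\rho\rfloor-s_p|\le\tau_I+3$. The shadow vacancy count starts at $\lfloor\rho'v_p\rfloor$ and stays within $\tilde T_p\le h/q+1$ of it. The edits of item 2 move it monotonically between the values for consecutive phases. Lemma 3(a) thus gives, at all moments after item 1,
$$\Big|\sum_nY_n\Big|\le Kh/q.\tag{5}$$

**The placement rule.** Item 5 chooses an $n$ with $Y_n\le Kh/q$. If all $Y_n\ge0$, this follows from (5).

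Otherwise take $n'$ with $Y_{n'}<0$, and the least $n\ge1$ with $\tilde X_n=\tilde X_{n'}$. As $\tilde X_{n'}<hM$, some server holds exactly $n-1$ jobs. Also $Y_n\le Y_{n'}<0$, because $X_n\ge X_{n'}$.

The target $\rho X_n(\lfloor u/\rho\rfloor)$ changes by at most $1+\rho$ per step. Hence there is a deterministic $y_0\le Kh/q$ such that $Y_n(0)\le y_0$, and $Y_n(u+1)\le y_0$ whenever $\tilde X_n$ is raised between $u$ and $u+1$.

**Departures.** Put $Y_{C+1}=0$. Step $u$ is a shadow departure from a server with $n$ jobs with conditional probability
$$\pi_n(\lfloor u/\rho\rfloor)+\frac{\mu(n)[Y_n(u)-Y_{n+1}(u)]}{h\Lambda}.\tag{6}$$
By Doob's inequality, the corresponding martingale has expected maximal absolute value at most $2\sqrt{\tilde T}\le Kh/q$.

The function $\pi_n$ lies in $[0,1]$ and changes by at most $K/m$ per step. By (T2) and comparison of Riemann sums, for all $s<t$,
$$\Big|\rho\,d_n\big([\lfloor s/\rho\rfloor,\lfloor t/\rho\rfloor)\big)-\sum_{u=s}^{t-1}\pi_n(\lfloor u/\rho\rfloor)\Big|\le K\rho\big(\sqrt{T\log m}+q\big)\le Kh/q.$$

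Admissions on the reference path and removal edits in the shadow can only lower $Y_n$. There is thus a random $R\ge0$ with $\mathbb ER\le Kh/q$ such that, whenever $\tilde X_n$ is not raised between $s$ and $t$,
$$Y_n(t)-Y_n(s)\le R-\sum_{u=s}^{t-1}\frac{\mu(n)[Y_n(u)-Y_{n+1}(u)]}{h\Lambda}.\tag{7}$$

**A maximum principle.** Let $G_n=\max_uY_n(u)^+$ and $y=\max\{y_0,G_{n+1}\}$. Suppose $Y_n(t)>y$, and let $s<t$ be the last step with $Y_n(s)\le y$. Then $\tilde X_n$ is not raised between $s$ and $t$, so (7) applies. Its summands are nonnegative for $u>s$. The summand at $u=s$ is a difference of two probabilities, so it is at least $-1$. Therefore
$$G_n\le\max\{y_0,G_{n+1}\}+R+1.$$
Downward induction on $n$ gives $\mathbb EG_n\le Kh/q$. Together with (5), this also bounds the negative parts of the $Y_n$. ∎

## Appendix E: Proof of Lemma 5

Item 1 and the start of the first phase use at most $Kh\le K\tilde T/q$ edits. Fix a phase $p$, write $\sigma=\sigma_p$, and put $\eta_p=\rho q^2\sigma$. Recall that $\rho\ge1/2$, and note that $\tilde T_p\le Kq\eta_p$.

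**Rounds.** For the analysis, complete the interrupted round. The rounds are then independent and identically distributed, with mean length $T_p/r_p\ge\sigma$. The number $\mathcal N$ of rounds started is a stopping time, and Wald's identity gives
$$\mathbb E\mathcal N\le(\tilde T_p+q\sigma)\,r_p/T_p\le\rho q^2+2q\le K\rho q^2.\tag{8}$$

**Clusters in $S_p$.** The edits at the start of a round equal the counters left by the previous round. By Lemma 3(c), (8) and Wald's identity, their expected total is at most $K\eta_p$. A step is a null token in $S_p$ with probability at most $Kq\sigma/h\le K/q$. These edits also total at most $K\eta_p$ in expectation.

At the end of the phase, $\tilde V_i\le q\sigma$. Since $v_{p,i}=0$, Lemma 3(d) gives
$$\mathbb E\big|\tilde V_i^{\rm end}-\rho'(v_{p,i}+\Delta_{p,i})\big|\le K\eta_p.\tag{9}$$

**Clusters outside $S_p$.** Let $\tilde A_i(t)$ and $\tilde D_i(t)$ count the arrivals sent to cluster $i$ and its departures in the first $t$ steps of the phase.

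For one round, the variable $A_i-|B|a_{p,i}/T_p$ has absolute value at most $q\sigma$. Its mean is $r_p^{-1}\sum_B(\mathbb EA_i-a_i(B))$, which has absolute value at most $K\sigma$ by Lemma 3(c). Doob's inequality and (8) yield
$$\mathbb E\max_t\big|\tilde A_i(t)-ta_{p,i}/T_p\big|\le K\big(\sigma\,\mathbb E\mathcal N+q\sigma\sqrt{\mathbb E\mathcal N}+q\sigma\big)\le K\eta_p.$$

By (6) and Lemma 4, the conditional departure probability differs from $\sum_n\pi_{i,n}(s_p)$ by at most $K/q$ in expectation at every step. Lemma 3(d) and Doob's inequality then give
$$\mathbb E\max_t\big|\tilde D_i(t)-td_{p,i}/T_p\big|\le K\big(\sqrt{\tilde T_p}+\tilde T_p/q+q^2\sigma\tilde T_p/T_p\big)\le K\eta_p.$$

Consider the line $t\mapsto\lfloor\rho'v_{p,i}\rfloor+t\Delta_{p,i}/T_p$. It starts at a nonnegative value. It ends within $2+(\rho-\rho')T_p\le K\eta_p$ of $\rho'(v_{p,i}+\Delta_{p,i})$, which is nonnegative by Lemma 3(a). Hence it never falls below $-K\eta_p$.

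The process $\lfloor\rho'v_{p,i}\rfloor+\tilde D_i-\tilde A_i$ has expected uniform distance at most $K\eta_p$ from this line. By item 4, $\tilde V_i$ is the reflection of that process at zero, and the number of edits is its maximal negative part. So these edits total at most $K\eta_p$ in expectation, and (9) holds for these clusters too.

**Summation.** By (9), starting phase $p+1$ takes at most $\rho|v_{p+1}-v_p-\Delta_p|+K\eta_p$ edits in expectation. Summing over $p$ with (2) and Lemma 3(b) gives $K\rho T/q\le K\tilde T/q$. ∎

## Appendix F: Proof of Proposition 1

Let $m\ge m_0$ and $h\ge m/2$. The shadow is reset each period, so its long-run averages are expectations over one period.

The reward $\sum_j[\mu_{i_j}-e_m^*\varepsilon_{i_j}]$ is linear in the scale and the counts $X_{i,n}$, with bounded coefficients. Along the reference path it is $O(m)$ and changes by $O(1)$ per step. Sampling it at the times $\lfloor u/\rho\rfloor$ therefore changes its average by $O(1)$. By (T1) and Lemma 4, the shadow's long-run reward is at least $-Kh/q$.

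Lemmas 1 and 5 now give
$$\mathfrak L^{\mathrm{SPR}_m}-e_m^*\mathfrak E^{\mathrm{SPR}_m}\ge-K(1+\gamma)h/q.$$
Divide by the power and use (1). With $K'=K(1+\gamma)$,
$$e_h^*\ge e^{\mathrm{SPR}_m}\ge e_m^*-K'm^{-\alpha}\qquad\text{for all }h\ge m/2.\tag{10}$$

Now let $h\ge m$, and choose $k$ with $2^km\le h<2^{k+1}m$. Apply (10) to pass from reference scale $h$ to scale $2^km$, and then successively to $2^{k-1}m,\dots,m$. This gives
$$e_m^*\ge e_h^*-K'm^{-\alpha}\sum_{j\ge0}2^{-j\alpha}.$$
Together with (10), we obtain $|e_h^*-e_m^*|\le K(1+\gamma)m^{-\alpha}$ for all $h\ge m$. The sequence $e_h^*$ is thus Cauchy, and both stated bounds follow. ∎

## Appendix G: Proof of Proposition 2

Keep $\lambda$ and $\varepsilon$ fixed, and write $e_h^*(\mu)$ to show the service rates. Up to a change of time unit, multiplying the arrival rates by $s$ is the same as multiplying $\mu$ by $u=1/s$.

**Faster service does not hurt.** Suppose $\mu'\le\mu$ pointwise. Simulate a farm with rates $\mu'$ under any policy, and let the real farm follow it, with both starting empty. Whenever $N_j=\tilde N_j$, couple the departures so that each simulated departure at $j$ is also a real one.

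Then $N\le\tilde N$ at all times. Indeed, the real farm can copy every simulated admission, and when the simulation blocks, all its compatible servers are full. The real farm admits at least as many jobs and draws no more power, so it is at least as efficient. In particular, $F(u)=\liminf_he_h^*(u\mu)$ is finite and nondecreasing in $u$.

**Perturbation.** Put $\kappa=m^{-\alpha/2}$ and
$$\mu_i^\kappa(n)=\mu_i(n)\,\frac{1+\kappa n/C_i}{1+\kappa}.$$
Then $\mu/(1+\kappa)\le\mu^\kappa\le\mu$, and the increments of $\mu_i^\kappa$ are at least $\kappa\mu_i(1)/(2C_i)$. The marginal energy is therefore at most $K/\kappa$. Proposition 1 applies with error $Km^{-\alpha}/\kappa=K\kappa$, locally uniformly in $u$.

Let $\phi_m$ follow $\mathrm{SPR}_m$ run on a simulated farm with rates $u\mu^\kappa$. Put $u_\pm=u(1+\kappa)^{\pm1}$. For $h\ge m$,
$$e^{\phi_m}\ge e_\infty(u\mu^\kappa)-K\kappa\ge F(u_-)-K\kappa,$$
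$$e^{\phi_m}\le e_h^*(u\mu)\le e_h^*(u_+\mu^\kappa)\le e_\infty(u_+\mu^\kappa)+K\kappa\le F(u_+)+K\kappa.$$

A monotone function is continuous outside a countable set and differentiable almost everywhere. At continuity points, $F(u_+)-F(u_-)\to0$. At points of differentiability, this difference is $O(\kappa)$. Both claims follow. ∎

## Appendix H: Proof of Proposition 3

Class 1 has $\lambda_1=1/4$ and uses only cluster 1. Class 2 has $\lambda_2=11/4$ and uses both clusters. Let $\theta=(2-2\delta)/M$, with $M$ chosen below. The rates for $n=0,1,2$ are:

| Cluster | $M_i$ | $\mu_i$ | $\varepsilon_i$ |
|---|---|---|---|
| 1 | $1$ | $(0,\,1,\,1+\delta)$ | $(0,\,1,\,1/\delta)$ |
| 2 | $M$ | $(0,\,\theta,\,2\theta)$ | $(0,\,\theta,\,\theta/\delta^2)$ |

For capacity two and zero idle power, the unimodality condition of [1] reduces to $\varepsilon_i(2)/\mu_i(2)\ge\varepsilon_i(1)/\mu_i(1)$. It holds in both clusters.

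**Policies with an attractor $z$.** If cluster 1 is full at $z$, the power is at least $(1/\delta-o(1))h$.

Otherwise the fraction of time that cluster 1 is full tends to zero, so the throughput is $(3-o(1))h$. Cluster 1 supplies at most $(1+\delta)h$. Cluster 2 supplies at most $(2-2\delta)h$, plus $\theta$ for each server holding two jobs. On average, at least $(\delta-o(1))h/\theta$ of its servers therefore hold two jobs, and the power is again at least $(1/\delta-o(1))h$.

In both cases the efficiency is at most $3\delta+o(1)$.

**An oscillating shadow.** Measure time in units of $h\Lambda$ steps, and use cycles of length $H=1/\delta$. The first 120 time units of a cycle are *on*, and the rest are *off*. Let $hQ$ be the number of jobs in cluster 1.

Class 1 enters cluster 1 whenever there is room. Class 2 enters it if $Q<2$ in the on-period, or if $Q<1-\delta$ in the off-period. Otherwise class 2 goes to cluster 2. Each job joins a least-loaded server of its cluster. If cluster 2 has no idle server, one job is first removed by an edit, so its servers never hold two jobs.

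We now divide all counts by $h$. Over one cycle, all martingale terms are $O(h^{-1/2})$ by Doob's inequality. The following estimates thus hold up to errors that vanish in $L^1$, uniformly in the initial state.

*On-period.* Until cluster 1 is full, it admits jobs at rate 3 and serves them at rate at most $1.1$. So $Q$ reaches 2 within two time units and stays there, and at least 118 jobs are completed. Admissions are at most $1.1\cdot120+2$, so the cluster has room for at most 60 time units. At least $60/4=15$ jobs are therefore blocked.

*Off-period.* Above $1-\delta$, the drift of $Q$ is at most $1/4-Q/2\le-1/5$. Below $1-\delta$, it is at least $1.9$. So $Q$ reaches $1-\delta$ within six time units and stays there.

From then on an idle server is always available. The number of servers holding two jobs decays at rate at least one, so its time integral is at most one. At least $(1-\delta)(H-126)-1\ge H-128$ jobs are completed.

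*A whole cycle.* Cluster 1 completes at least $H-10$ jobs and so admits at least $H-12$. Cluster 2 therefore receives at most
$$y=3H-(H-12)-15=(2-3\delta)H$$
jobs. Its jobs leave at rate $\theta$ each. Its occupancy $x_r$ at the start of cycle $r$ thus satisfies $x_{r+1}\le e^{-\theta H}x_r+y$, up to an error that vanishes in $L^1$. With $x^*=y/(1-e^{-\theta H})$, it follows that $\limsup_r\mathbb E(x_r-x^*)^+=o(1)$.

As $M\to\infty$, we have $\theta(x^*+y)\to2-3\delta<\theta M$. Fix $M$ so that $x^*+y<M$. The number of edits in cycle $r$ is at most $(x_r+y-M)^+$, up to a vanishing error. Hence $\beta\to0$ as $h\to\infty$.

Class 2 is never blocked, so the shadow's throughput is at least $11/4-o(1)$. In cluster 1, the number of servers holding two jobs has integral at most $120+6+1$ per cycle. The shadow's power is therefore at most $1+127/(\delta H)+\theta M+o(1)\le130+o(1)$. Lemma 1 gives $e_\infty\ge11/520>1/50$. ∎

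## Appendix I: Proof of Proposition 4

Here $K$ may depend on all fixed parameters. Incompatible clusters stay empty and only add a constant to the power, so all sums of rates and vacancies below range over compatible clusters. Write $\lambda=\lambda_1$ and $c=\sum_ic_i$, and let $V$ be the total number of vacancies.

**Case $\lambda\ge c$.** Take any stationary admissible policy, and let $R=\sum_j[\mu_{i_j}(C_{i_j})-\mu_{i_j}(N_j)]\le KV$. The count $V$ rises at rate $ch-R$ and falls at rate $\lambda h$ when positive. The stationary mean drift of $V^2$ is zero, which gives $\mathbb E[VR]\le Kh$ and hence $\mathbb ER\le K\sqrt h$.

Since $\gamma<\infty$, both throughput and power are within $K\sqrt h$ of their values for a full farm. Every such policy therefore has the claimed performance.

**Case $\lambda<c$.** Let $W(y)$ be the least power per unit of scale over all occupancy distributions with service rate $y$. It is convex and piecewise linear on $[0,c]$. It is found by sorting the slopes of the lower convex envelopes of the points $(\mu_i(n),\varepsilon_i(n))$. Every policy has $\mathfrak E\ge hW(\mathfrak L/h)$.

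Under a stationary policy, let $P_v=\mathbb P\{V=v\}$. Flow balance gives $\lambda hP_{v+1}\ge(ch-Kv)P_v$. Hence $P_v\ge P_0/2$ for $v\le\sqrt h/K$, and so $P_0\le K/\sqrt h$. The throughput is thus $\lambda h-O(\sqrt h)$, and
$$e_h^*\le\lambda/W(\lambda)+K/\sqrt h.$$

For the lower bound, round a minimizer for $W(\lambda)$ to target occupancies $n_j$. These have total service rate $\lambda h+O(1)$ and total power $hW(\lambda)+O(1)$. Lower each $n_j$ to the least occupancy with the same service rate. As $\gamma<\infty$, the power is unchanged.

The shadow starts empty and sends each job to a server below its target. If there is none, it first removes a job. Put
$$G=\sum_j(n_j-\tilde N_j),\qquad R=\sum_j[\mu_{i_j}(n_j)-\mu_{i_j}(\tilde N_j)]\le KG.$$
The count $G$ rises at rate $\lambda h+O(1)-R$ and falls at rate $\lambda h$ when positive. The zero mean drift of $G^2$ gives $\mathbb E[GR]\le Kh$, so $\mathbb ER\le K\sqrt h$.

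The edit rate equals $\lambda h$ minus the shadow's throughput, which is $\mathbb ER+O(1)$. By Lemma 1, the follower has efficiency at least $\lambda/W(\lambda)-K/\sqrt h$.

**Sharpness.** Take $I=M_1=C_1=\lambda=\mu_1(1)=1$, with $\varepsilon_1(0)=1$ and $\varepsilon_1(1)=2$. Every admissible policy gives the Erlang loss system with $h$ servers and load $h$. Its blocking probability is $B_h\sim\sqrt{2/(\pi h)}$ [16]. Hence $e_h^*=(1-B_h)/(2-B_h)=\tfrac12-\Theta(h^{-1/2})$. ∎
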